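\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\CC}{\mathbb C}
\newcommand{\herm}{\mathsf H}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\title{Optimal robustness of strictly passive discrete-time systems:\\ a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mehrmann and Van Dooren showed that certain normalized realizations of a nonconstant, strictly passive, rational discrete-time transfer function have passivity radius at least $\Xi$, a number determined by the transfer function. We give a short, self-contained proof based on one convex combination. The same combination shows that, under complex perturbations in the 2-norm or the Frobenius norm, no realization has a radius larger than $\Xi$.
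\end{abstract}

\noindent{\bf Keywords:} passivity radius, discrete-time system, normalized realization, convexity

\section{Introduction}\label{sec:intro}

This note concerns the choice of state coordinates for a strictly passive system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad x_0=0,
\end{equation}
with $x_k\in\CC^n$, $u_k,y_k\in\CC^m$ and $n,m\ge1$. A change of coordinates preserves the transfer function $\T(z):=C(zI_n-A)^{-1}B+D$, but it affects the \emph{passivity radius}, which is the size of the smallest perturbation of the coefficients that destroys strict passivity. We identify the model $\{A,B,C,D\}$ with a matrix $\M$, and single out the model $\N$ that copies its input to its output:
\[
\M:=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad
\N:=\begin{bmatrix}0&0\\0&I_m\end{bmatrix}.
\]
A model is \emph{minimal} if it is controllable and observable.

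For a minimal strictly passive model, Mehrmann and Van Dooren \cite{MeV20b} introduced shifted models $\M_\xi$ and the supremum $\Xi$ of those $\xi<1$ for which $\M_\xi$ is strictly passive. Their main result \cite[Theorem~5.6]{MeV20b} states that each solution of the passivity linear matrix inequality (LMI) of $\M_\Xi$ yields a realization of $\T$ with passivity radius at least $\Xi$. They called these realizations nearly optimal, whereas in continuous time they obtained exact optimality \cite{MeV20a}. Their proof passes through two enlarged LMIs, a scaled eigenvalue bound, an auxiliary function $\xi^*(X)$ and a nested family of solution sets. It quotes the Kalman--Yakubovich--Popov (KYP) lemma, as well as a description of the passivity radius from \cite{BMV19}. Fast algorithms for $\Xi$ were later given in \cite{MiV21}. The recent extension to descriptor systems \cite{BPV26} also works with an enlarged LMI and the description from \cite{BMV19}.

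We prove the theorem without quoting any of these results. The normalized passive models form a convex set, this set contains the unit ball around $\N$, and $\M=(1-\xi)\M_\xi+\xi\N$. So if the set contains $\M_\xi$, with $0<\xi<1$, then it contains the ball of radius $\xi$ around $\M$. This is the whole perturbation argument. The same convex combination gives a matching upper bound for complex perturbations, so that the realizations of \cite{MeV20b} are exactly optimal. To our knowledge this has not been observed for general discrete-time systems; a comparison result for self-dual realizations appears in \cite[Appendix~B]{MeV20b}.

Several ingredients are known. The shifted models and the realizations themselves are those of \cite{MeV20b}. We prove the part of the KYP lemma that we need with Willems' \emph{required supply} \cite{Wil72}; see \cite{BGH18} for a discrete-time account in the bounded-real case. Convexity of sets of normalized realizations is studied in \cite{Lew20}, and rank one perturbations are a standard tool for stability and passivity radii \cite{Van85,OvV05}.

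Section~\ref{sec:passive} proves two basic facts about passive systems, and Section~\ref{sec:norm} describes the convex set. Section~\ref{sec:radius} bounds the passivity radius from both sides. The main theorem is in Section~\ref{sec:max}, and Section~\ref{sec:scalar} illustrates it.

\section{Passive systems}\label{sec:passive}

We write $V^\herm$ for the conjugate transpose, $X>0$ ($X\ge0$) for a Hermitian positive definite (semidefinite) matrix, and $(x,u)$ for the column vector with blocks $x$ and $u$. Vector norms are Euclidean.

For $|z|=1$ put $\Phi(z):=\T(z)+\T(z)^\herm$. A model is \emph{strictly passive} if all eigenvalues of $A$ have modulus less than $1$ and $\Phi>0$ on the unit circle. By continuity and compactness, this is an open condition on $\M$. A model is \emph{passive} if the powers of $A$ are bounded and $\Phi\ge0$ wherever it is defined on the circle. A transfer function has one of these properties if its minimal realizations do. The eigenvalues of $A$ in a minimal realization are poles of $\T$, and so occur in every realization. Hence $\T$ is strictly passive as soon as one of its realizations is.

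The passivity LMI is $W(X,\M)\ge0$, where $X$ is Hermitian and
\[
W(X,\M):=\begin{bmatrix}X-A^\herm XA&C^\herm-A^\herm XB\\ C-B^\herm XA&D^\herm+D-B^\herm XB\end{bmatrix}.
\]
If $v=(x,u)$ and $\M v=(x_+,y)$, then
\begin{equation}\label{form}
v^\herm W(X,\M)v=x^\herm Xx-x_+^\herm Xx_++2\Re(u^\herm y).
\end{equation}
The first lemma restates the definition of strict passivity in terms of such vectors.

\begin{lemma}\label{lem:test}
A model $\M$ fails to be strictly passive if and only if $\M v=(zx,y)$ for some $v=(x,u)\ne0$, $z\in\CC$ and $y\in\CC^m$ such that
\[
\text{\rm(a)}\quad |z|\ge1,\ \ u=0,\qquad\text{or}\qquad
\text{\rm(b)}\quad |z|=1,\ \ \Re(u^\herm y)\le0.
\]
In particular, $\M$ is strictly passive if $W(X,\M)>0$ for some $X\ge0$.
\end{lemma}

\begin{proof}
Case (a) occurs exactly when $A$ has an eigenvalue of modulus at least $1$. Suppose that it has none, and let $|z|=1$. Then $\M v=(zx,y)$ means that $x=(zI_n-A)^{-1}Bu$ and $y=\T(z)u$, so (b) says that $u^\herm\Phi(z)u\le0$ for some $u\ne0$. The last claim holds because \eqref{form} is nonpositive in both cases.
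\end{proof}

The second lemma is a form of the KYP lemma, proved by Willems' construction. We state it for limits of strictly passive models so that it applies directly to $\M_\Xi$.

\begin{lemma}\label{lem:kyp}
Let $\M$ be a minimal model that is a limit of strictly passive models. Then $W(X,\M)\ge0$ has a solution $X\ge0$, and every such solution is positive definite.
\end{lemma}

\begin{proof}
For an input $\mathbf u=(u_0,\dots,u_{k-1})$ of \eqref{sys}, continued by zeros, put $\hat u(z):=\sum_ju_jz^{-j}$. For a strictly passive model, Parseval's identity gives
\[
J_k(\mathbf u):=\sum_{j<k}2\Re(u_j^\herm y_j)
=\frac1{2\pi}\int_{-\pi}^{\pi}(\hat u^\herm\Phi\,\hat u)(e^{\imath\omega})\,d\omega\ \ge0 .
\]
The finite sum $J_k(\mathbf u)$ depends continuously on the model. Thus the Hermitian form $J_k$ is nonnegative for $\M$ too, say $J_k(\mathbf u)=\|L\mathbf u\|^2$. For $k\ge n$, controllability gives the linear map $R:\mathbf u\mapsto x_k$ a right inverse $G$. The minimum of $J_k$ over the inputs that reach $x$ is the squared distance from $LGx$ to the subspace $L(\ker R)$. Hence there is a matrix $X_k\ge0$ with
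\[
x^\herm X_kx=\min\{J_k(\mathbf u)\mid x_k=x\}\qquad\text{for all }x\in\CC^n.
\]
Putting a zero in front of a minimizing input shows that $X_{k+1}\le X_k$, so $X_k$ converges to some $X\ge0$. Appending a vector $u$ instead shows that
\[
x_+^\herm X_{k+1}x_+\le x^\herm X_kx+2\Re(u^\herm y),\qquad (x_+,y)=\M(x,u).
\]
By \eqref{form}, the limit of this inequality is $W(X,\M)\ge0$.

Now let $X\ge0$ be any solution, let $Xx=0$, and take $v=(x,0)$. Then $0\le v^\herm W(X,\M)v=-(Ax)^\herm XAx\le0$. So $XAx=0$ and $W(X,\M)v=0$, and the second block row gives $Cx=0$. Thus $\ker X$ is an $A$-invariant subspace of $\ker C$, and it is zero by observability.
\end{proof}

\section{Normalized passive realizations}\label{sec:norm}

Following \cite{MeV20b}, we call $\M$ \emph{normalized passive} if $W(I_n,\M)\ge0$. An invertible matrix $T$ gives the realization $\M_T:=\{TAT^{-1},TB,CT^{-1},D\}$ of the same transfer function, and
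\begin{equation}\label{congr}
W(T^\herm T,\M)=\diag(T,I_m)^\herm\,W(I_n,\M_T)\,\diag(T,I_m).
\end{equation}
So $\M_T$ is normalized passive exactly when $X=T^\herm T$ solves the LMI of $\M$. The next lemma contains the two geometric facts announced in the introduction.

\begin{lemma}\label{lem:convex}
{\rm(i)} For $X\ge0$, the matrix $W(X,\M)$ is a concave function of $\M$.

{\rm(ii)} If $\|E\|_2<1$, then $W(I_n,\N+E)>0$.
\end{lemma}

\begin{proof}
For fixed $v$, the right side of \eqref{form} is concave in $(x_+,y)=\M v$, which proves (i). For the model $\N+E$ we have $Ev=(x_+,y-u)$, and \eqref{form} becomes
\[
v^\herm W(I_n,\N+E)v=\|v\|^2-\|Ev\|^2+\|y\|^2 .
\]
This is positive for $v\ne0$, which proves (ii).
\end{proof}

\section{The passivity radius}\label{sec:radius}

As in \cite{MeV20b}, perturbations are complex, and $\|\Delta\|$ denotes either the 2-norm or the Frobenius norm. All statements hold for both choices.

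\begin{definition}\label{def:radius}
The \emph{passivity radius} of a model $\M$ is
\[
\rho_\M:=\inf\{\|\Delta\|\mid \Delta\in\CC^{(n+m)\times(n+m)},\ \M+\Delta\text{ is not strictly passive}\}.
\]
\end{definition}

The shifted models of \cite{MeV20b} are
\[
\M_\xi:=\Big\{\frac A{1-\xi},\frac B{1-\xi},\frac C{1-\xi},\frac{D-\xi I_m}{1-\xi}\Big\}
=\N+\frac{\M-\N}{1-\xi},\qquad \xi<1.
\]
They trace the ray from $\N$ through $\M$, and for every matrix $E$ of the size of $\M$,
\begin{equation}\label{key}
\M+\xi E=(1-\xi)\,\M_\xi+\xi\,(\N+E).
\end{equation}
Both bounds on the radius are read off from this identity.

\begin{lemma}\label{lem:radius}
Let $\M$ be any model and let $0<\xi<1$.
\begin{enumerate}
\item[\rm(i)] If $\M_\xi$ is normalized passive, then $W(I_n,\M+\Delta)>0$ whenever $\|\Delta\|<\xi$, and $\rho_\M\ge\xi$.
\item[\rm(ii)] If $\M_\xi$ is not strictly passive, then $\rho_\M\le\xi$.
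\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix $E:=\Delta/\xi$ has $\|E\|_2<1$. By \eqref{key} and Lemma~\ref{lem:convex},
\[
W(I_n,\M+\Delta)\ge(1-\xi)\,W(I_n,\M_\xi)+\xi\,W(I_n,\N+E)>0 .
\]
Hence $\M+\Delta$ is strictly passive by Lemma~\ref{lem:test}.

(ii) Take a unit vector $v=(x,u)$ with $\M_\xi v=(zx,y)$ as in Lemma~\ref{lem:test}, and put
\[
\zeta:=z/|z|,\qquad E:=\begin{bmatrix}\zeta x\\-u\end{bmatrix}v^\herm .
\]
Then $\|E\|_2=\|E\|_F=1$ and $(\N+E)v=(\zeta x,0)$. By \eqref{key},
\[
(\M+\xi E)v=(z'x,(1-\xi)y),\qquad z':=(1-\xi)z+\xi\zeta .
\]
Since $|z'|-1=(1-\xi)(|z|-1)$, whichever of (a) and (b) held for $\M_\xi$ also holds for $\M+\xi E$. So this model is not strictly passive.
\end{proof}

Part (i) replaces the bound obtained from formulas (21) and (24) of \cite{MeV20b}. Part (ii) is needed only to show that this bound is sharp.

\begin{remark}\label{rem:defs}
The radius is described in two other ways in \cite{MeV20b}. Lemma~\ref{lem:radius}, and hence Theorem~\ref{thm:main} below, holds for both.

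The first is the distance to the models that are not passive. It equals $\rho_\M$, because a model that is not strictly passive becomes non-passive, for every $\varepsilon>0$, on replacing $A$ by $(1+\varepsilon)A$ in case (a), and $D$ by $D-\varepsilon I_m$ otherwise.

The second is the supremum of the \emph{$X$-passivity radii} \cite{BMV19}
\[
\rho_\M(X):=\inf\{\|\Delta\|\mid\det W(X,\M+\Delta)=0\}
\]
over all $X>0$ with $W(X,\M)>0$. If $\|\Delta\|<\rho_\M(X)$, then $W(X,\M+t\Delta)$ stays nonsingular, and hence positive definite, for $0\le t\le1$. So $\rho_\M(X)\le\rho_\M$ by Lemma~\ref{lem:test}, and part (ii) carries over. Part (i) gives $\rho_\M(I_n)\ge\xi$ directly.
\end{remark}

\section{Maximizing the passivity radius}\label{sec:max}

The model $\M_\xi$ is minimal whenever $\M$ is. Its transfer function
\[
\T_\xi(z)=\frac{\T((1-\xi)z)-\xi I_m}{1-\xi}
\]
does not depend on the chosen realization of $\T$, and therefore neither does
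\[
\Xi:=\sup\{\xi<1\mid\T_\xi\text{ is strictly passive}\}.
\]
In \cite{MeV20b} the LMI is written with an enlarged matrix $\widetilde W$, which factors as
\[
\widetilde W(X,\M):=\begin{bmatrix}X&XA&XB\\A^\herm X&X&C^\herm\\B^\herm X&C&D^\herm+D\end{bmatrix}
=P^\herm\diag\big(X,W(X,\M)\big)P,\quad
P:=\begin{bmatrix}I_n&A&B\\0&I_n&0\\0&0&I_m\end{bmatrix}.
\]
For us, $\widetilde W(X,\M)\ge0$ is just shorthand for $X\ge0$ and $W(X,\M)\ge0$, and likewise with strict inequalities.

Parts 1 and 2 of the following theorem give \cite[Theorem~5.6]{MeV20b}, with $\M_T$ as defined in Section~3 of that paper. Part 3 is the matching upper bound.

\begin{theorem}\label{thm:main}
Let $\M$ be a minimal realization, of order $n\ge1$, of a strictly passive transfer function $\T$. Then $0<\Xi<1$, and the following hold for complex perturbations in the 2-norm and in the Frobenius norm.
\begin{enumerate}
\item The LMI $\widetilde W(X,\M_\Xi)\ge0$ has a solution, and all its solutions are positive definite.
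\item For each solution $X$ and each square factor $T$ with $X=T^\herm T$, the realization $\M_T$ is normalized passive and $\rho_{\M_T}\ge\Xi$.
\item Every realization of $\T$, minimal or not, has passivity radius at most $\Xi$.
\end{enumerate}
Thus $\Xi$ is the largest passivity radius of a realization of $\T$, and each such $\M_T$ attains it.
\end{theorem}

\begin{proof}
Since strict passivity is an open condition, $\Xi>0$. By minimality, $CA^{k-1}B\ne0$ for some $k\ge1$. In any strictly passive model, $CA^{k-1}B$ is a Fourier coefficient of $\Phi>0$. Its 2-norm is therefore at most the mean of $\trace\Phi$, which is $\trace(D^\herm+D)$. For a strictly passive $\M_\xi$ this bound reads
\[
\|CA^{k-1}B\|_2\le(1-\xi)^k\trace(D^\herm+D-2\xi I_m).
\]
It fails for all $\xi$ near $1$, so $\Xi<1$.

1. The model $\M_\Xi$ is minimal, and by the definition of $\Xi$ it is a limit of strictly passive models. Apply Lemma~\ref{lem:kyp}.

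2. By \eqref{congr}, the model $(\M_T)_\Xi=(\M_\Xi)_T$ is normalized passive. Apply Lemma~\ref{lem:radius}(i) to $\M_T$; the case $\Delta=0$ shows that $\M_T$ is normalized passive.

3. Let $\M'$ realize $\T$ and let $\Xi<\xi<1$. Then $\M'_\xi$ realizes $\T_\xi$, so it is not strictly passive. Lemma~\ref{lem:radius}(ii) gives $\rho_{\M'}\le\xi$. Let $\xi$ decrease to $\Xi$.
\end{proof}

The remaining properties of $\Xi$ in \cite[Theorem~5.5]{MeV20b} are steps of the original proof. We did not need them, but they follow from the same lemmas.

\begin{corollary}\label{cor:Xi}
Under the assumptions of Theorem~\ref{thm:main}, $\T_\Xi$ is passive. The strict LMI $\widetilde W(X,\M_\xi)>0$ is solvable for every $\xi<\Xi$, but not for $\xi=\Xi$. Moreover, $\Xi$ is the largest $\eta$ for which $\widetilde W(X,\M)\ge\eta\diag(X,X,2I_m)$ has a solution $X>0$.
\end{corollary}

\begin{proof}
Let $X>0$ solve $W(X,\M_\Xi)\ge0$, and apply \eqref{form} to $\M_\Xi$. Taking $u=0$ shows that $A/(1-\Xi)$ has bounded powers. Taking $x_+=zx$ with $|z|=1$ shows that $\Re(u^\herm\T_\Xi(z)u)\ge0$ away from the poles. So $\T_\Xi$ is passive. By openness it is not strictly passive, so the strict LMI has no solution at $\Xi$, by Lemma~\ref{lem:test}.

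Next let $\xi<\eta<1$, $X>0$ and $W(X,\M_\eta)\ge0$. The model $\M_\xi$ lies strictly between $\M_\eta$ and $\N$, and $W(X,\N)=\diag(X,2I_m)>0$. Concavity gives $W(X,\M_\xi)>0$. With $\eta=\Xi$, this solves the strict LMI for every $\xi<\Xi$. With $\xi=\Xi$, it shows that no such $X$ exists for $\Xi<\eta<1$. The last claim follows because $\widetilde W(X,\M)-\eta\diag(X,X,2I_m)$ decreases in $\eta$ and equals $(1-\eta)\widetilde W(X,\M_\eta)$ for $\eta<1$.
\end{proof}

\begin{remark}
If $\M$ is real, then the real part of a solution $X$ is again a solution, so a real realization attains $\Xi$. The perturbation in Lemma~\ref{lem:radius}(ii) may still be complex, and we do not claim part 3 when only real perturbations are allowed.
\end{remark}

\section{A scalar example}\label{sec:scalar}

Consider, as in \cite[Section~6]{MeV20b}, a strictly passive function $\T(z)=d+cb/(z-a)$ with real coefficients. Assume that $b,c>0$ and put $g:=\sqrt{bc}$. On a circle $|z|=r>|a|$, the real part of $\T$ is smallest at $z=-r$. So $\T_\xi$ is strictly passive exactly when $|a|<1-\xi$ and $(d-\xi)(1+a-\xi)>g^2$, which gives
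\[
\Xi=\min\left\{1-a,\ \lambda_{\min}\begin{bmatrix}1+a&g\\g&d\end{bmatrix}\right\}.
\]
For the realization $\M=\{a,g,g,d\}$, write $\M_\Xi=\{\alpha,\gamma,\gamma,\delta\}$. Then $|\alpha|\le1$ and $\delta(1+\alpha)\ge\gamma^2>0$. Hence
\[
W(1,\M_\Xi)=\begin{bmatrix}1-\alpha^2&\gamma(1-\alpha)\\ \gamma(1-\alpha)&2\delta-\gamma^2\end{bmatrix}
\]
has a nonnegative diagonal and determinant $2(1-\alpha)\big(\delta(1+\alpha)-\gamma^2\big)\ge0$. By Theorem~\ref{thm:main}, this realization is optimal and has radius $\Xi$. This agrees with the observation in \cite{MeV20b} that the optimum occurs when the input and output coefficients are equal.

\section{Conclusion}

Once a solution of the passivity LMI is available, the robustness bound of Mehrmann and Van Dooren follows from the identity \eqref{key} and the unit ball around $\N$. The required supply provides that solution directly at the parameter $\Xi$. The same identity shows that, for complex perturbations, $\Xi$ is the exact optimum over all realizations. The algorithms for $\Xi$ in \cite{MeV20b,MiV21} therefore compute the optimal passivity radius itself.

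\end{document}
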